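# Deterministic Minimax Impulse Control in Finite Horizon: Which Functions Are Value Functions?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimax impulse control with Lipschitz dynamics and jumps of linear growth, a positive fixed cost, and costs that are uniformly continuous in the state, bounded from below and of linear growth. We determine all functions that are the value of such a game at the initial time. A function $V$ on $\mathbb R^m$ occurs if and only if it is bounded from below and $W=1+V-\inf V$ satisfies $W(y)\le W(x)\big(1+\omega(e^{\lambda W(x)}|x-y|)\big)$ for some $\lambda>0$ and some subadditive modulus $\omega$. When the fixed cost, the Lipschitz constant $\Lambda>1$ of the jump maps and the modulus of the costs are prescribed, we give the corresponding exact description on a half-space.

**Keywords:** Impulse control; Differential games; Value function; Modulus of continuity; Inverse problem

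## 1 Introduction

This paper determines how irregular in the state the value of a finite horizon minimax impulse control problem can be.

The general theory of impulse control is presented in [4]. Deterministic problems were treated by Barles [2], and games between an impulse player and a continuous player by Yong [11]. El Farouq, Barles and Bernhard [7] allowed general jumps, with bounded data. El Asri [5] allowed data of linear growth and a state-dependent impulse cost. He obtained a value function that is continuous, bounded from below and of linear growth, and identified it as the only viscosity solution in that class. Other results on unbounded problems [3, 6, 9, 10, 12] concern continuity, upper estimates and uniqueness. We know of no converse that says which functions arise. The closest work is that of Averboukh [1], who characterized the locally Lipschitz functions of $(t,x)$ that are values of differential games without impulses.

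Our aim is to find all the information about $v(0,\cdot)$ that follows from the assumptions of [5]. Without impulses, or with bounded costs, this function is uniformly continuous. In the setting of [5], the number of useful impulses is unbounded and each of them may expand distances. We prove (Theorem 1) that $V$ equals $v(0,\cdot)$ for some game if and only if $V$ is bounded from below and $W=1+V-\inf V$ satisfies
$$W(y)\le W(x)\Big(1+\omega\big(e^{\lambda W(x)}|x-y|\big)\Big),\qquad x,y\in\mathbb R^m, \tag{1.1}$$
for some $\lambda>0$ and some subadditive modulus $\omega$. Thus only the relative oscillation is controlled, at a scale exponentially small in the value itself. For example, every continuous function asymptotic to $|x|$ is a value function, however fast it oscillates.

The necessity of (1.1) is a quantitative form of the argument of [5]. The main work is the converse, where $V$ is reproduced exactly, on the whole space and in the same dimension. Theorem 2 shows that the underlying estimate is also exact for prescribed constants, for example for Lipschitz costs, if one looks at a half-space.

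Section 2 contains the assumptions and a lemma for building games. Section 3 gives the estimate. Section 4 proves the characterization and draws some consequences. Section 5 treats prescribed constants.

## 2 Formulation of the problem and preliminary results

### 2.1 Setting of the problem

Fix $T>0$, $m\ge1$ and a unit vector $\mathbf e\in\mathbb R^m$. Balls $B(x,r)$ are open.

The maximizer chooses a measurable control $\tau$ with values in a compact set $\mathcal K\subset\mathbb R^m$. The minimizer chooses times $t\le t_1\le t_2\le\dots\le T$ and parameters $\xi_k\in\mathbb R^m\setminus\{0\}$. Simultaneous impulses are executed in order. The state starts from $x$ at time $t$ and follows $\dot y=f(s,y,\tau)$ between impulses. The $k$-th impulse moves it from its current position $y_k$ to $y_k+g(t_k,y_k,\xi_k)$. The pay-off and the value function are
$$J=\int_t^T\psi(s,y(s),\tau(s))\,ds+\sum_kC(t_k,y_k,\xi_k)+G(y(T^+)),\qquad v(t,x)=\inf_\varphi\sup_\tau J .$$
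Here $\varphi$ runs over the non-anticipative maps from controls $\tau$ to impulse controls. Infinitely many impulses will have infinite cost, so we only consider finite sequences.

### 2.2 Assumptions

A *game* is a set of continuous data $f,g,\psi,C,G$ such that, for some $L,\alpha>0$:

**(H1)** $f$ and $g$ are $L$-Lipschitz in $x$, and $|f|+|g|\le L(1+|x|)$.

**(H2)** $\psi$, $C$ and $G$ are uniformly continuous in $x$, uniformly in the other variables, and $|\psi|+|C|+|G|\le L(1+|x|)$.

**(H3)** $\psi$ and $G$ are bounded from below, and $C\ge\alpha$.

These are the assumptions of [5], with the uniform continuity in the form used in the proofs there. The costs we construct are also continuous in $(t,\xi)$ uniformly in $x$, as the wording of [5] asks.

A *modulus* is a continuous, nondecreasing, subadditive function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. It satisfies $\omega(cs)\le(1+c)\omega(s)$. Since $\mathbb R^m$ is convex, the costs in (H2) have a common modulus.

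**Definition 1.** Let $\Lambda>1$. A game has *type* $(\alpha,\Lambda,\omega)$ if $C\ge\alpha$, the jump maps $x\mapsto x+g(t,x,\xi)$ are $\Lambda$-Lipschitz, and a constant multiple of $\omega$ is a modulus in $x$ for $\psi$, $C$ and $G$.

Every game has some type.

### 2.3 Games defined by a list of moves

Let $M\ge1$, let $\sigma$ be a modulus with $\sigma(s)\ge Ms$, and call $\Pi(y)=M(1+|y|)$ the *full price*. A *move* consists of a map $\Gamma:\mathbb R^m\to\mathbb R^m$, a *centre* $z$, a *base price* $a\ge1$ and a continuous *time profile* $\chi:[0,T]\to[0,1]$. Its *price* at $y$ is
$$c(y)=a+\sigma(|y-z|).$$

**Lemma 1.** *Let $(\Gamma_i,z_i,a_i,\chi_i)_{i\ge1}$ be moves whose maps are $\Lambda_1$-Lipschitz, with $\sup_i|\Gamma_i(0)|<\infty$. There are $g(y,\xi)$ and $C(t,y,\xi)$ satisfying (H1)–(H3) with $\alpha=1$, with $\Lambda_1$-Lipschitz jump maps and with modulus $\sigma$ for $C$, such that:*

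*(a) An impulse at $(t,y)$ either costs $\Pi(y)$, or plays a move $i$ with $\chi_i(t)>0$ and $c_i(y)<\Pi(y)$. In the second case it leads to $\Gamma_i(y)$ and costs at least $c_i(y)$.*

*(b) If $\chi_i(t)=1$, some impulse at $(t,z_i)$ leads to $\Gamma_i(z_i)$ and costs at most $a_i$.*

*Proof.* Put $u=\xi\cdot\mathbf e$. For $u\in[2i,2i+1]$ set
$$g=\Gamma_i(y)-y,\qquad C=(1-\theta)\Pi(y)+\theta\min\{\Pi(y),c_i(y)\},\qquad\theta=\chi_i(t)\sin\pi u .$$
For all other $u$ set $C=\Pi$. Interpolate $g$ linearly in $u$ across the gaps, and keep it independent of $u$ for $u\le2$. All the assertions follow from these formulas. Since $0\le\Pi-\min\{\Pi,c_i\}\le M(1+|z_i|)$, the continuity of $C$ in $(t,\xi)$ is uniform in $y$. $\Box$

## 3 The value function

### 3.1 An estimate in the state variable

We combine the count of impulses and the trajectory estimate of [5, Proposition 1 and Lemma 1], expressing the count through the value instead of $|x|$.

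**Proposition 1.** *For a game of type $(\alpha,\Lambda,\omega)$, the function $v$ is finite and $v\ge\beta:=\inf G-T\sup\psi^-$. There is a constant $A$ such that*
$$v(t,y)-v(t,x)\le A\sum_{k=0}^{\nu}\omega(\Lambda^k|x-y|),\qquad\nu=\Big\lfloor\frac{v(t,x)-\beta}{\alpha}\Big\rfloor. \tag{3.1}$$

*Proof.* The lower bound is clear, and the strategy without impulses shows that $v<\infty$.

Take an $\epsilon$-optimal strategy at $(t,x)$. Against any $\tau$ it makes at most $(v(t,x)+\epsilon-\beta)/\alpha$ impulses, hence at most $\nu$ if $\epsilon$ is small. Use the same strategy from $y$, and put $d=|x-y|$. By Gronwall's lemma, the two trajectories are at distance at most $e^{LT}\Lambda^kd$ as long as only $k$ impulses have occurred. The pay-offs therefore differ by at most a constant times
$$\sum_{k<\nu}\omega(e^{LT}\Lambda^kd)+(T+1)\,\omega(e^{LT}\Lambda^\nu d).$$
Use $\omega(e^{LT}s)\le(1+e^{LT})\omega(s)$, take the supremum over $\tau$, and let $\epsilon\to0$. $\Box$

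**Corollary 1.** *For every game, $V=v(0,\cdot)$ is bounded from below and satisfies (1.1).*

*Proof.* We have $\nu+1\le cW(x)$ with $c=1+(1+\inf V-\beta)/\alpha$. So the right side of (3.1) is at most $AcW(x)\,\omega(\Lambda^{cW(x)}|x-y|)$. $\Box$

An inequality such as (1.1) or (3.1) implies continuity in the state: apply it with $x$ the one of the two points that has the smaller value. Taking $x=0$ shows that it also implies linear growth.

### 3.2 An example

The exponential scale is present in very simple games. Let $m=1$, $f=\psi=0$, $C=1$, $G(x)=x^+$ and $g=-3+\sin2\pi x$. Then $v(0,6n)=2n$ for $n\in\mathbb N$.

Since $s+\sin2\pi s\ge5s$ on $[0,1/4]$, there are $\delta_k\in(0,5^{-k}/4]$ with $\delta_0=1/4$ and $\delta_k+\sin2\pi\delta_k=\delta_{k-1}$. From $6n+\delta_n$, the first $n$ impulses lead to $3n+1/4$, and every later impulse subtracts only $2$. Hence $v(0,6n+\delta_n)\ge5n/2$. So even $\log(1+v)$ is not uniformly continuous.

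## 4 Characterization of the value functions

Let $V$ be unbounded, with $\inf V=1$, and suppose that $W=V$ satisfies (1.1). We construct a game with $v(0,\cdot)=V$.

As in McShane's extension formula [8], we regard $V$ as an infimum of cusps, one at each point. A cusp at height about $n$ is produced by sending the state down a ladder of $n$ expanding impulses. The difficulty is that the rungs are cheap places to start from, so they would be visible in $v(0,\cdot)$. The maximizer removes them by pushing such initial states off the rungs. The pushes must come from one Lipschitz field, fit into finite time, and not disturb the states that are still waiting to jump. We achieve this by letting the rungs approach suitably chosen peaks of $V$.

Choose $K\ge1$ with $V(y)\le K(1+|y|)$, and put
$$\kappa=1+\omega(1),\qquad\mu=4\kappa e^{4\lambda},\qquad\Lambda=\mu^2,\qquad M=400K\mu .$$

### 4.1 Peaks

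Define
$$\hat V(z)=\max_y\big[V(y)-2K|y-z|\big].$$
This function is $2K$-Lipschitz and $\hat V\ge V$. Call $x$ a *peak* if $\hat V(x)=V(x)$. The peaks form a closed set.

A maximizer $y$ for $\hat V(z)$ is a peak, by the triangle inequality. It satisfies $2K|y-z|\le V(y)\le K(1+|z|+|y-z|)$, so $|y-z|\le1+|z|$. Thus for every $z$ there is a peak $y$ with
$$V(y)\ge\hat V(z),\qquad1+|y|\le2(1+|z|). \tag{4.1}$$

Let $H_0\ge2K$ be a large number, fixed in Lemma 2. For $j\ge1$, let $x_j$ be a peak of least norm among those where $V\ge2H_{j-1}$, and put
$$H_j=V(x_j),\qquad\rho_j=\frac{H_j}{8K},\qquad U_j=B(x_j,\rho_j).$$
For $i<j$ we have $2K|x_i-x_j|\ge H_j-H_i\ge H_j/2$. So $|x_i-x_j|\ge2\rho_j$, and the balls $U_j$ are disjoint. Since $H_j\le K(1+|x_j|)$,
$$1+|y|\ge\tfrac78(1+|x_j|)\ge7\rho_j>1\qquad(y\in U_j). \tag{4.2}$$
In particular $0\notin U_j$, and the family $(U_j)$ is locally finite. We also note that $M\rho_j=50\mu H_j$.

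If $z\in U_j$, put $j(z)=j$. For any other $z$, let $j(z)$ be the least $j\ge1$ with $\hat V(z)\le2H_j$. With $K_1=2+|x_1|$ we have
$$\hat V(z)\le2H_{j(z)},\qquad1+|x_{j(z)}|\le K_1(1+|z|). \tag{4.3}$$
For $z\in U_j$ this follows from the Lipschitz bound and (4.2). For other $z$ with $j=j(z)\ge2$, the peak in (4.1) has height greater than $2H_{j-1}$, so its norm is at least $|x_j|$. The case $j(z)=1$ is clear.

Let $N_j$ be the least integer $n\ge0$ such that $B(x_j,\rho_j\mu^{-n-1})$ contains a point where $V<n+2$. The point $x_j$ shows that $N_j\le H_j-1$.

**Lemma 2.** *We have $N_j/H_j\to1$. If $H_0$ is large enough, then $N_j\ge H_j/2$ for all $j$.*

*Proof.* Let $n=N_j$ and let $z$ be a point as in the definition. Apply (1.1) with $x=z$ and $y=x_j$. It gives
$$H_j\le(n+2)(1+\omega(\epsilon_j)),\qquad\epsilon_j=H_j(4\kappa)^{-n-1}.$$
Since $1+\omega(s)\le\kappa(1+s)$ and $(n+2)4^{-n-1}\le1/2$, we get $H_j\le\kappa(n+2)+H_j/2$. So $n+2\ge H_j/(2\kappa)$. Inserting this into $\epsilon_j$ yields
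$$\frac{N_j+2}{H_j}\ge\frac1{1+\omega\big(H_j4^{1-H_j/(2\kappa)}\big)} .$$
The right side depends only on $H_j$ and tends to $1$ as $H_j\to\infty$. $\Box$

### 4.2 Ladders

The open set $Z=\{y:\hat V(y)-V(y)<(1+|y|)^{-1}\}$ contains all peaks. The function $\max\{V,\hat V-(1+|\cdot|)^{-1}\}$ dominates $V$ and equals $V$ on $Z$. It differs from $\hat V$ by a continuous function vanishing at infinity, so it has a modulus $\omega_1$. Therefore
$$V(y)\le V(z)+\omega_1(|y-z|)\qquad(z\in Z,\ y\in\mathbb R^m). \tag{4.4}$$

Put $R_{j,n}=\rho_j\mu^{-n-1}$ for $0\le n<N_j$. Choose $0<R_{j,N_j}\le\rho_j\mu^{-N_j-1}$ so small that
$$Z_0:=\bigcup_jB(x_j,R_{j,N_j})\subset Z.$$
By the definition of $N_j$,
$$V\ge n+2\quad\text{on }B(x_j,R_{j,n}),\qquad0\le n<N_j. \tag{4.5}$$

Put $h_{j,n}=2H_j$ for $n<N_j$, and $h_{j,N_j}=H_j+1$. These numbers are nonincreasing in $n$. On the *core* $B(x_j,R_{j,N_j-1})$ we have $\hat V\le H_j+\frac14H_j\mu^{-N_j}\le H_j+1$. Together with (4.3), this gives
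$$\hat V\le h_{j,n}\quad\text{on }B(x_j,R_{j,n}),\qquad0\le n\le N_j. \tag{4.6}$$

For $z\notin Z_0$ and $j=j(z)$, define the *rank* of $z$ by
$$n(z)=\begin{cases}N_j&\text{if }z\in B(x_j,R_{j,N_j-1}),\\ \min\{\lfloor V(z)\rfloor,N_j\}-1&\text{otherwise.}\end{cases}$$
With $n=n(z)$, we have
$$n+1\le V(z)\le4(n+1),\qquad|z-x_j|\ge R_{j,n},\qquad\hat V(z)\le h_{j,n}. \tag{4.7}$$
Indeed, if $n<N_j-1$, then $n+1\le V(z)<n+2$, and the distance bound follows from (4.5). If $n\ge N_j-1$, the distance bound holds by definition, and $V(z)\le2H_j\le4N_j$. The lower bound on $V(z)$ is then (4.5) in the core and is immediate outside it. The bound on $\hat V(z)$ comes from (4.3) and the estimate on the core.

A *rung* is a pair $(j,n)$ with $0\le n\le N_j$. We attach to it
$$p_{j,n}=x_j+\tfrac12R_{j,n}\mathbf e,\qquad r_{j,n}=\tfrac1{24}\mu^{-n}R_{j,n},$$
$$P_{j,n}=\overline B(p_{j,n},R_{j,n}/8),\qquad Q_{j,n}=B(p_{j,n},R_{j,n}/4).$$
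The ball $Q_{j,n}$ lies in the annulus $R_{j,n}/4<|y-x_j|<3R_{j,n}/4$. Since $R_{j,n+1}\le R_{j,n}/4$, all these balls are disjoint.

By Lemma 2, the positive numbers $\eta_j=(H_j+1-N_j)/N_j$ tend to $0$. Hence
$$\sigma(s)=Ms+8\omega(s)+\omega_1(s)+\sup_j\eta_j\min\{1,s/r_{j,N_j}\}$$
is a modulus. Put
$$S_n(s)=\sum_{k=0}^n\sigma(\Lambda^ks),\qquad\text{so that}\qquad\sigma(s)+S_n(\Lambda s)=S_{n+1}(s). \tag{4.8}$$

**Lemma 3.**

*(i) If $z\notin Z_0$, then $V(y)\le V(z)+S_{n(z)+1}(|y-z|)$ for all $y$.*

*(ii) For every rung, $n+S_n(r_{j,n})\ge h_{j,n}$.*

*(iii) If $|y-p_{j,n}|\ge r_{j,n}$, then $n+S_n(|y-p_{j,n}|)\ge V(y)$.*

*Proof.* (i) Let $n=n(z)$. Keeping the terms with $k\ge(n+1)/2$ and using (4.7), we obtain
$$S_{n+1}(s)\ge\tfrac{n+1}2\,\sigma(\mu^{n+1}s)\ge V(z)\,\omega(e^{\lambda V(z)}s).$$
Now apply (1.1).

(ii) If $n<N_j$, then $S_n(r_{j,n})\ge M\mu^{2n}r_{j,n}=M\rho_j/(24\mu)\ge2H_j$. If $n=N_j$, then $S_n(r_{j,n})\ge N_j\eta_j=H_j+1-N_j$.

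(iii) Let $y'$ be the point of the segment $[p_{j,n},y]$ at distance $r_{j,n}$ from $p_{j,n}$. The function $S_n(s)-Ms$ is nondecreasing. By (ii) and (4.6), the left side is at least $\hat V(y')+M|y-y'|\ge\hat V(y)$. $\Box$

### 4.3 The game

**Time intervals.** Let $s_n=\frac T2(1+2^{-n})$. Let $F_n$ and $I_n$ be the open first and second halves of $(s_{n+1},s_n)$, and let $I_\infty=(0,T/2)$. In chronological order, the intervals are
$$I_\infty,\ \dots,\ F_2,\ I_2,\ F_1,\ I_1,\ F_0,\ I_0 .$$
For such an interval $I$, let $\chi_I$ be the tent function that vanishes outside $I$ and equals $1$ at its midpoint.

**Dynamics.** Let $\phi$ equal $1$ on $[0,1/8]$, vanish on $[1/4,\infty)$, and be affine in between. Take $\mathcal K=\{0,\mathbf e\}$ and
$$f(t,y,\tau)=\tau\sum_{j,n}\frac{4r_{j,n}}{|F_n|}\,\chi_{F_n}(t)\,\phi\Big(\frac{|y-p_{j,n}|}{R_{j,n}}\Big).$$
The sum is locally finite, and its terms vanish outside the disjoint balls $Q_{j,n}$. Since $|F_n|=2^{-n-3}T$, each term has Lipschitz constant in $y$ at most $32r_{j,n}/(R_{j,n}|F_n|)\le11/T$. Also $f(t,0,\tau)=0$. So $f$ satisfies (H1).

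A state can drift only when it lies in some $Q_{j,n}$, and then only during $F_n$. Under $\tau\equiv\mathbf e$, a point of $B(p_{j,n},r_{j,n})$ is translated by $2r_{j,n}\mathbf e$ during $F_n$, and it stays in $P_{j,n}$.

**Costs and moves.** Take $\psi=0$ and $G(y)=\min_j\sigma(|y-p_{j,0}|)$. Let $\mathcal D\subset\mathbb R^m$ be a countable dense set containing $0$. There are three kinds of moves.

| Kind | Centre $z$ | Base price $a$ | Target | Time profile |
|---|---|---|---|---|
| entry | $z\in\mathcal D\setminus Z_0$ | $V(z)-n(z)$ | rung $(j(z),n(z))$ | $\chi_{I_{n(z)}}$ |
| descent | $p_{j,n+1}$, $0\le n<N_j$ | $1$ | rung $(j,n)$ | $\chi_{I_n}$ |
| reset | $z\in\mathcal D\cap Z_0$ | $V(z)-V(0)$ | the origin | $\chi_{I_\infty}$ |

The base prices are at least $1$. For an entry this is (4.7). For a reset, (4.5) gives $V(z)\ge N_j+1\ge H_0+1\ge V(0)+1$.

A reset has the map $\Gamma\equiv0$. A move with centre $z$ and target $(j,n)$ has the map
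$$\Gamma(y)=\zeta(y)\Big(p_{j,n}+\min\{\Lambda|y-z|,r_{j,n}\}\,\mathbf e\Big),\qquad\zeta(y)=\min\Big\{1,\frac{2(1+|y|)}{1+|z|}\Big\}.$$
For both entries and descents we have $j=j(z)$ and $\hat V(z)\le h_{j,n}$. The vector in parentheses lies in $U_j$, so by (4.3) its norm is at most $2K_1(1+|z|)$. Hence $\Gamma$ is $(\Lambda+4K_1)$-Lipschitz and $|\Gamma(0)|\le4K_1$.

Lemma 1 now provides $g$ and $C$, and we have a game with nonnegative costs. If $\zeta(y)<1$, then $|y-z|>1+|y|$ and $c(y)>\Pi(y)$. So $\zeta(y)=1$ whenever a move is played in the sense of Lemma 1(a).

### 4.4 Computation of the value

**Lemma 4.** *Suppose that the state is at $y\in P_{j,n}$ at a time $t\ge\sup F_n$. Whatever the controls, the cost still to be paid is at least*
$$\min\{h_{j,n},\ n+S_n(|y-p_{j,n}|)\}.$$

We first record a consequence. Suppose that a move with centre $z$, base price $a$ and target $(i,k)$ is played from a point at distance $d$ from $z$. It lands in $P_{i,k}$ after $F_k$ has ended. By Lemma 4 and Lemma 3(ii), the cost from this impulse onwards is at least
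$$a+\sigma(d)+\min\{h_{i,k},\ k+S_k(\Lambda d)\}. \tag{4.9}$$
If $\Lambda d\ge r_{i,k}$, the minimum equals $h_{i,k}$.

*Proof of Lemma 4.* We use induction on the number of remaining impulses, so (4.9) is available for the next impulse. The state rests at $y$ until then. Since $|y-x_j|\le\frac58R_{j,n}\le\rho_j/4$, and by (4.2), we have
$$\Pi(y)\ge2H_j,\qquad\sigma(|y-z|)\ge2H_j\quad\text{for }z\notin U_j. \tag{4.10}$$

If no impulse remains, the cost is $\sigma(|y-p_{i,0}|)$ for some $i$. If $(i,0)=(j,n)$, this is the required bound. If $i\ne j$, use (4.10). If $i=j$ and $n>0$, then $y\notin Q_{j,0}$, and the cost is at least $MR_{j,0}/4\ge2H_j$.

Suppose that an impulse remains. By (4.10), we may assume that it plays a move with centre $z\in U_j$. As $t\ge\sup F_n$, its target is a rung $(j,k)$ with $k\le n$. Put $d=|y-z|$.

If the move is the descent from $p_{j,n}$, then $k=n-1$, and the claim follows from (4.8), (4.9) and $h_{j,n-1}\ge h_{j,n}$. There are three other cases.

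- For an entry, (4.7) gives $d\ge R_{j,k}-\frac58R_{j,n}\ge\frac38R_{j,k}$.
- For a descent with $k=n$, we have $z\notin Q_{j,n}$, so $d\ge R_{j,k}/8$.
- For a descent with $k\le n-2$, we have $y\notin Q_{j,k+1}$ and $k+1<N_j$, so $d\ge R_{j,k+1}/4=R_{j,k}/(4\mu)$.

In each case $\Lambda d\ge r_{j,k}$, and (4.9) is at least $h_{j,k}\ge h_{j,n}$. $\Box$

**Proposition 2.** *We have $v(0,x)\ge V(x)$ for all $x$.*

*Proof.* Choose $\tau\equiv\mathbf e$ if $x\in B(p_{j,n},r_{j,n})$ for some rung, and $\tau\equiv0$ otherwise. For $x=0$, where $f$ vanishes, allow any $\tau$. We show that if the state is $x$ at a time $t<T/2$, then every impulse control has remaining cost at least $V(x)$. We again use induction on the number of impulses.

*Case 1: $x\in B(p_{j,n},r_{j,n})$, and no impulse occurs at or before $\inf F_n$.* An impulse during $F_n$ has full price, which is at least $2H_j$ by (4.2). If there is no such impulse, the state at time $\sup F_n$ is $x+2r_{j,n}\mathbf e\in P_{j,n}$, at distance more than $r_{j,n}$ from $p_{j,n}$. Lemmas 4 and 3(ii) then bound the cost from below by $h_{j,n}$. Both bounds are at least $V(x)$, by (4.6).

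*Case 2: all other situations.* The state rests at $x$ until the first impulse, or until $T$ if there is none. Moreover,
$$|x-p_{i,k}|\ge r_{i,k}\quad\text{whenever }F_k\text{ begins before that time.} \tag{4.11}$$

If there is no impulse, then $G(x)\ge V(x)$ by (4.11) and Lemma 3(iii). An impulse at full price costs $\Pi(x)\ge V(x)$. A reset costs at least $V(x)-V(0)$ by (4.4), and the cost after it is at least $V(0)$ by induction.

It remains to consider a first move with centre $z$ and target $(i,k)$. Put $d=|x-z|$. By (4.8) and (4.9), the cost is at least
$$\min\{\sigma(d)+h_{i,k},\ a+k+S_{k+1}(d)\}.$$
The first term is at least $2Kd+\hat V(z)\ge V(x)$. For an entry, the second term equals $V(z)+S_{n(z)+1}(d)$, which is at least $V(x)$ by Lemma 3(i). For a descent, it equals $k+1+S_{k+1}(|x-p_{i,k+1}|)$. Since $F_{k+1}$ precedes $I_k$, this is at least $V(x)$ by (4.11) and Lemma 3(iii). $\Box$

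**Proposition 3.** *We have $v(0,x)\le V(x)$ for all $x$.*

*Proof.* Let $z\in\mathcal D\setminus Z_0$, $j=j(z)$ and $n=n(z)$. The point $z$ lies in no $U_i$ with $i\ne j$. By (4.7), it lies in no $Q_{j,k}$ with $k\ge n$. So, whatever $\tau$ is, the state stays at $z$ until the midpoint of $I_n$.

At that time, play the entry with centre $z$, which leads to $p_{j,n}$. Then play the successive descents at the midpoints of $I_{n-1},\dots,I_0$. Each $p_{j,k}$ is reached after $F_k$, so the maximizer has no effect. By Lemma 1(b), the total cost is at most
$$(V(z)-n)+n+G(p_{j,0})=V(z).$$

For $z\in\mathcal D\cap Z_0$, play the reset at time $T/4$ and continue with the control just described for the origin. The cost is at most $V(z)-V(0)+V(0)$.

The inequality thus holds on $\mathcal D$. It extends to $\mathbb R^m$, because $V$ and, by Corollary 1, $v(0,\cdot)$ are continuous. $\Box$

We can now state the main result.

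**Theorem 1.** *Let $m\ge1$, $T>0$ and $V:\mathbb R^m\to\mathbb R$. There is a game satisfying (H1)–(H3) with $v(0,\cdot)=V$ if and only if $V$ is bounded from below and $W=1+V-\inf V$ satisfies (1.1) for some $\lambda>0$ and some modulus $\omega$. The game can be chosen with $\psi=0$, with $g$ independent of time, and with a two-point set $\mathcal K$.*

*Proof.* Necessity is Corollary 1. For sufficiency, we may assume $\inf V=1$, since a constant can be added to $G$. If $V$ is bounded, (1.1) makes it uniformly continuous, and we take $f=g=\psi=0$, $C=1$ and $G=V$. Otherwise we apply Propositions 2 and 3. $\Box$

### 4.5 Consequences

Let $\mathcal V$ be the set of all functions $v(0,\cdot)$ on $\mathbb R^m$.

**Corollary 2.**

*(i) $\mathcal V$ contains every continuous $V$ such that $V(x)/|x|$ has a finite positive limit as $|x|\to\infty$.*

*(ii) For $0<a\le1$ and $b>0$, the function $(1+|x|)^a\big(2+\sin\exp((1+|x|)^b)\big)$ belongs to $\mathcal V$ if and only if $b\le a$.*

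*(iii) If $V_1,V_2\in\mathcal V$, then $V_1+V_2$, $\max(V_1,V_2)$ and $\min(V_1,V_2)$ belong to $\mathcal V$.*

*Proof.* Write $d=|x-y|$.

(i) We have $W=(1+|x|)u$, where $u$ is uniformly continuous and lies between two positive constants. So $W(y)/W(x)\le(1+d)(1+\omega_2(d))$ for a bounded modulus $\omega_2$. This implies (1.1).

(ii) Here $W$ is comparable to $(1+|x|)^a$. Let $b\le a$. For a suitable constant $c$, the Lipschitz constant of $W$ on $B(x,1)$ is at most $e^{cW(x)}$, and $W(y)\le c\,d\,W(x)$ for $d\ge1$. This gives (1.1). Now let $b>a$. Along a ray, take consecutive points $x,y$ where the sine equals $-1$ and $1$. As they tend to infinity, $W(y)/W(x)\to3$, while $e^{\lambda W(x)}d\to0$ for every $\lambda$.

(iii) Write (1.1) as $V(y)-V(x)\le W(x)\,\omega(e^{\lambda W(x)}d)$. The right side increases with $W(x)$. Up to a change of $\lambda$ and $\omega$, any $W=V+\text{const}\ge1$ may be used. The claims for the sum and the maximum follow. For the minimum, use the inequality for the function that is smaller at $x$. $\Box$

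By (i), the function $|x|+\sqrt{|x|}\sin\theta(x)$ is a value function for every continuous $\theta$. So, given any numbers $\delta_k>0$, some game has a value that oscillates by at least $\sqrt k$ on $B(k\mathbf e,\delta_k)$ for every $k\ge1$. On the other hand, (ii) gives continuous positive functions of linear growth that are not the value of any game.

**Remark 1.** Our results concern the state variable. Continuity in time does not follow from (H1)–(H3) without some uniformity in $\xi$. For $m=1$, $f=\psi=0$, $C=1$, $G=2|x|$ and $g=\sin(\xi(T/2-t)^+)$, the value $v(t,1)$ jumps from $1$ to $2$ at $t=T/2$. The construction above does not use this effect. Its $g$ is independent of $t$. Its $f$ and $C$ are Lipschitz in $t$ for bounded $y$, uniformly in the controls, because only finitely many time intervals are then involved.

## 5 Games of prescribed type

In Theorem 1 the type of the game depends on $V$. We now fix the type, and show that (3.1) is the only constraint on the half-space $D=\{x:x\cdot\mathbf e\le0\}$. The ladders can be placed outside $D$, so the maximizer is not needed.

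**Theorem 2.** *Let $\alpha>0$, $\Lambda>1$, and let $\omega$ be a modulus with $\omega(s)\ge s$. A function $V:D\to\mathbb R$ is the restriction of $v(0,\cdot)$ for a game of type $(\alpha,\Lambda,\omega)$ if and only if it is bounded from below and, for some $A$ and all $x,y\in D$,*
$$V(y)-V(x)\le A\sum_{k=0}^{n(x)}\omega(\Lambda^k|x-y|),\qquad n(x)=\Big\lfloor\frac{V(x)-\inf V}\alpha\Big\rfloor. \tag{5.1}$$
*The game can be chosen independent of time, with $f=\psi=0$.*

For Lipschitz costs, that is $\omega(s)=s$, the condition reads $V(y)-V(x)\le A'\Lambda^{V(x)/\alpha}|x-y|$ for some $A'$.

*Proof.* In (3.1) we have $\nu\le n(x)+n_0$ for a constant $n_0$. Each extra term multiplies the sum by at most $2+\Lambda$. This proves necessity.

For sufficiency, rescale and shift the costs so that $\alpha=\inf V=1$. The function $V$ is continuous, and $V(y)\le K(1+|y|)$ for some $K\ge1$. Put
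$$\epsilon=\tfrac14(1-\Lambda^{-1}),\qquad M=\max\{A,9K/\epsilon\},\qquad\sigma=M\omega,$$
and define $S_n$ by (4.8). For $j,n\ge0$, put
$$q_{j,n}=4^j(2-\Lambda^{-n}),\qquad p_{j,n}=q_{j,n}\mathbf e,\qquad r_{j,n}=\epsilon4^j\Lambda^{-n},\qquad h_j=9K4^j .$$
Then $q_{j,n+1}=q_{j,n}+4r_{j,n}$. The segments $P_{j,n}=[q_{j,n},q_{j,n}+r_{j,n}]\mathbf e$ are disjoint and lie in the *block* $[4^j,2\cdot4^j]\mathbf e$. Every other segment of that block is at distance at least $r_{j,n}$ from $p_{j,n}$. Also
$$S_n(r_{j,n})\ge M\epsilon4^j\ge h_j. \tag{5.2}$$

*The game.* For each $z$ in a countable dense subset of $D$, let $j(z)$ be the least $j\ge0$ with $|z|\le8\cdot4^j$. Introduce an entry with centre $z$, base price $V(z)-n(z)\ge1$ and target $(j(z),n(z))$. For all $j,n\ge0$, introduce a descent with centre $p_{j,n+1}$, base price $1$ and target $(j,n)$. All time profiles equal $1$.

A move with centre $z$ and target $(j,n)$ satisfies $q_{j,n}+r_{j,n}\le\max\{2,|z|\}$. We give it the map
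$$\Gamma(y)=\min\{2+\Lambda|y|,\ q_{j,n}+\Lambda|y-z|,\ q_{j,n}+r_{j,n}\}\,\mathbf e .$$
This map is $\Lambda$-Lipschitz, with $|\Gamma(0)|\le2$ and $\Gamma(z)=p_{j,n}$. Take $f=\psi=0$ and $G(y)=\min_j\sigma(|y-p_{j,0}|)$. Lemma 1 gives a game of type $(1,\Lambda,\omega)$.

An entry followed by $n(z)$ descents costs at most $V(z)$. By continuity, $v(0,\cdot)\le V$ on $D$.

*The lower bound.* On $X=D\cup\bigcup P_{j,n}$ define
$$u=V\ \text{ on }D,\qquad u(y)=\min\{h_j,\ n+S_n(|y-p_{j,n}|)\}\ \text{ on }P_{j,n}.$$
Then $0\le u(y)\le9K(1+|y|)\le\Pi(y)$.

For $y,z\in X$, say that $z$ is *far* from $y$ if $|y-z|\ge\epsilon(1+|y|)$. In that case $\sigma(|y-z|)\ge u(y)$. If $z$ is not far from $y$, then $\epsilon\le1/4$ forces the two points to lie both in $D$ or both in one block. Also $\epsilon\le\Lambda-1$ then gives $|z|<2+\Lambda|y|$.

First, $G\ge u$ on $X$. Indeed, if $p_{j,0}$ is not far from $y$, then either $y\in P_{j,0}$, or $y$ lies in another segment of block $j$ and (5.2) applies.

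Next, consider a move with centre $z$ and target $(j,n)$, played from $y\in X$. If $z$ is far from $y$, its price is already at least $u(y)$. Otherwise the term $2+\Lambda|y|$ in $\Gamma$ is inactive, so $\Gamma(y)\in P_{j,n}$. With $d=|y-z|$, (5.2) gives
$$c(y)+u(\Gamma(y))\ge\min\{Md+h_j,\ a+n+S_{n+1}(d)\}.$$
We check that the right side is at least $u(y)$.

- For an entry, $y\in D$. The first term is at least $K(d+1+|z|)\ge V(y)$. The second is at least $V(y)$ by (5.1).
- For a descent, $y$ lies in block $j$, so $u(y)\le h_j$. If $y\in P_{j,n+1}$, the claim follows from the definition of $u$. Otherwise $d\ge r_{j,n+1}$, and it follows from (5.2).

Induction on the number of impulses now gives $v(0,\cdot)\ge u$ on $X$. Hence $v(0,\cdot)=V$ on $D$. $\Box$

**Remark 2.** We do not know whether Theorem 2 holds on the whole space when time-dependent data and a maximizer are allowed, or whether the maximizer can be removed from Theorem 1.
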